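# Claiming vs Proving: Characterizing the Cost of Certifying the Pareto Frontier of Algorithmic Decision Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The utility-fairness Pareto frontier is the benchmark against which a contested decision system should be judged, but it depends on success probabilities that are never observed. The decision maker usually has the data to estimate them, and also an interest in understating what is achievable. We ask how many independently observed outcomes an auditor needs to check the decision maker's account of the frontier.

We answer this question for every class of decision rules and every feature distribution. Up to constant factors in sample size and accuracy, the answer is one geometric quantity, the *overlap dimension*, which depends only on inner products between pairs of populations. An optimal audit needs one message from the decision maker, computed from a quadratically larger sample. It certifies the frontier for all utility functions and all Lipschitz fairness scores at once. Interaction does not reduce the cost. This characterizes the label complexity of PAC verification when unlabeled data are available.

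The proof rests on a general result in hypothesis testing: for any set of alternatives with bounded likelihood ratios, the second-moment lower bound is tight up to a constant factor. In examples, certification costs anything between the square root of the cost of learning and that cost itself.

## 1 Introduction

Banks, hospitals and public agencies increasingly decide about individuals by means of predictions. Each decision rule gives the decision maker (DM) some utility and treats social groups more or less fairly. The best achievable combinations form the Pareto frontier. Its position matters legally, because a system far from the frontier has a *less discriminatory alternative* (LDA) [6].

Wilms and Heitz [1] describe this frontier for a known population. They observe that its position depends only on the distributions $g(p|a)$ of the success probability within groups, and suggest that it may therefore be much easier to locate than to learn. This leaves open how much evidence an assessment of a deployed system requires.

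Such an assessment involves two parties. The DM holds a large data set but cannot be trusted. The auditor is trusted but has few verified outcomes, since repayment or recovery takes years to observe. Showing that a better rule *exists* is easy: one exhibits the rule and evaluates it. The DM has to show that a better rule *does not exist*. Our research question is: how many outcomes does the auditor need to be convinced of this, whatever documents, models and answers the DM provides?

### Contributions

The main contribution is a characterization of this number through the overlap dimension $\kappa$ of Definition 3.1. Specifically:

- We show that a null distribution can be tested against *any* set of alternatives with likelihood ratios at most 2 using $O(\kappa)$ samples (Theorem 3.2). The matching lower bound is the classical second-moment bound, so that method is always tight.
- We determine the cost of certifying any claim, such as the absence of an LDA, on any population whose success probabilities stay away from 0 and 1 (Theorem 3.4).
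- We determine the worst-case cost of certifying the whole frontier, for every class of rules (Theorem 3.5). If the auditor has $n$ outcomes, the honest DM needs only $12n^2$. The result extends to unknown feature distributions (Corollary 3.7).
- We compute $\kappa$ for two families of rules (Section 4). We also show that estimating $g(p|a)$ can save at most a square root over learning the success probabilities (Corollary 5.1).

## 2 Related research

### 2.1 Describing and estimating the frontier

Optimal fair rules for a known population are described in [1–5]. Statistical work estimates the frontier from additional resources: accurately estimable nuisance functions [7], a scaling law [8], or soft labels [9]. Kong and Valiant [10] estimate the best accuracy in an isotropic Gaussian logistic model from the square root of the number of samples needed to attain it. These works do not consider evidence supplied by an interested party.

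### 2.2 Verifying learning

Goldwasser, Rothblum, Shafer and Yehudayoff [11] introduced *PAC verification*, in which an untrusted prover convinces a verifier that a classifier is nearly optimal. They give a class for which verification is quadratically cheaper than learning, and another for which it is essentially no cheaper. Mutreja and Shafer [12] prove a lower bound of order $\sqrt{\mathrm{VC}}/\varepsilon^2$ and match its dependence on the VC dimension for unions of intervals. If the outcome is a deterministic function of the features, a powerful prover can be spot-checked with very few labels [11, 13]. That approach is unavailable when outcomes are random, as they are here.

Letting the prover describe the distribution, and then testing the description, is an idea of Chiesa and Gur [14]. Bun, Desai and Ferreira Pinto [15] study the resulting problem of identity testing against a bounded class of distinguishers. Our certificate is a multiaccurate predictor [16]. Its construction follows the hybrid-and-boost arguments of [17–19], among which Kothari and Livni [18] turn an $n$-sample test of pure noise into a learner with $O(n^3/\varepsilon^2)$ samples.

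These results leave a quadratic gap for a general class. We are not aware of an earlier quantity that determines where in this gap a given class lies.

### 2.3 The second-moment method

The standard lower bound for testing places a prior on the alternatives and bounds a $\chi^2$-divergence [20]. It has been matched by purpose-built tests for smooth signals [20], discrete distributions [26, 30] and several combinatorial families [21]. The same pairwise overlaps appear in criteria for computational hardness [22]. A large $\chi^2$-divergence does not by itself yield a test, since it may be caused by rare events. We show that a test exists once the divergence is large for *every* prior.

The proof borrows the equilibrium measure from potential theory. It also borrows interpolation with coupled replicas [23], and with Poisson arrivals [24], from the theory of spin glasses.

## 3 Certifying the Pareto frontier

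We first fix the setting (Section 3.1) and define audits and the overlap dimension (Section 3.2). We then characterize optimal audits (Section 3.3) and construct the DM's certificate (Section 3.4). Logarithms are natural, and $C$ denotes absolute constants.

### 3.1 Problem statement and notation

An individual has a feature vector $x\in X\subseteq\mathbb R^k$ and an outcome $Y\in\{0,1\}$. The features include a group $a$ from a finite set $A$, whose indicator is $1_a$. Until Corollary 3.7 the distribution of $x$ is known. A population is then specified by $p(x)=P[Y=1|x]$. A *label* is an independent draw of $(x,Y)$. We write $\langle f,f'\rangle=E[f(x)f'(x)]$.

Prior knowledge is expressed by a *model* $\mathcal P$, a convex, $L^2$-closed set of functions $X\to[0,1]$. We assume that it contains the constants, is closed under $p\mapsto1-p$, and constrains each group separately: if $p,p'\in\mathcal P$, then $p1_a+p'(1-1_a)\in\mathcal P$. The main case is the *unrestricted* model of all measurable functions. Smoothness within each group is another example.

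The admissible rules form an arbitrary nonempty class $\mathcal H$ of functions $d:X\to[0,1]$, where $d(x)=P[D=1|x]$. It may consist of all rules, as in [1], or for instance of group-blind linear rules. Up to scaling and a term that does not depend on $d$, the DM utility of [1] is
$$U_p(d)=\langle d,p-\theta\rangle,$$
where $\theta\in(0,1)$ is the break-even probability. Put $b=\min(\theta,1-\theta)$ and $U^*_p=\sup_{d\in\mathcal H}U_p(d)$. The latter is the top end of the frontier.

A predictor $\hat p\in\mathcal P$ is *$\varepsilon$-faithful* if
$$|\langle p-\hat p,\ d\,1_a\rangle|\le\varepsilon\qquad\text{for all }d\in\mathcal H,\ a\in A.\tag{1}$$
Replacing $p$ by $\hat p$ then changes the utility of every rule by at most $|A|\varepsilon$, for every $\theta$. If $\mathcal H$ contains the rule $d\equiv1$, it also changes each probability $P[D=i,Y=j,a]$ by at most $2\varepsilon$.

A faithful predictor therefore gives the whole frontier, and rules attaining it, to within $O(\varepsilon)$ in each coordinate. This holds for any number of fairness scores that are Lipschitz in these probabilities. Equalized odds and sufficiency qualify wherever their conditioning events have probability bounded away from zero.

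### 3.2 Audits and the overlap dimension

In an *audit*, the auditor privately holds $n$ labels and exchanges arbitrary messages with the DM. The auditor then either rejects, or accepts and publishes an output.

- The audit is *sound* if, for every $p\in\mathcal P$ and every DM strategy, it accepts with an incorrect output with probability at most $1/10$. The strategy may depend on $p$.
- It is *complete at $p$* if a prescribed honest strategy is accepted with probability at least $9/10$ under $p$. It is *complete* if this holds for all $p\in\mathcal P$.

**Definition 3.1.** Let $\mathcal F$ be a subset of an inner product space. For a finitely supported probability distribution $\Pi$ on $\mathcal F$, the *energy* at $t\ge0$ is
$$I_t(\Pi)=E\,e^{t\langle f,f'\rangle},\qquad f,f'\text{ independent with law }\Pi.$$
The *overlap dimension* is $\kappa(\mathcal F)=\sup\{t: I_t(\Pi)\le2\text{ for some }\Pi\}$, with $\kappa(\emptyset)=0$.

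Thus $\kappa$ is large when elements of $\mathcal F$ can be drawn so that two of them are almost always nearly orthogonal. We use three elementary facts.

- **(K1)** Products of positive semidefinite (PSD) kernels are PSD, and a PSD kernel has nonnegative mean under $\Pi\otimes\Pi$. In particular, all moments of $\langle f,f'\rangle$ are nonnegative and $I_t\ge1$.
- **(K2)** By Jensen's inequality, $I_{ct}\ge I_t^{\,c}$ for $c\ge1$, and $I_{ct}\le I_t^{\,c}$ for $0\le c\le1$.
- **(K3)** $\kappa(c\mathcal F)=\kappa(\mathcal F)/c^2$ for $c>0$. A nonempty subset of the unit ball has $\kappa\ge\log2$.

### 3.3 Optimal audits

We begin with the auditor's basic task, testing one distribution against a set of alternatives.

**Theorem 3.2.** *Let $Q$ be a probability distribution. Let $\Phi\subset L^2(Q)$ be a nonempty set of functions with $|\varphi|\le1$ and $\int\varphi\,dQ=0$, and suppose $\kappa(\Phi)<\infty$. For each $\delta\in(0,1/2]$ there is a test with at most $C\kappa(\Phi)\log(1/\delta)$ samples that accepts $Q$, and rejects every $(1+\varphi)Q$ with $\varphi\in\Phi$, each with probability at least $1-\delta$.*

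Appendix A contains the full proof, and we outline it here. Take $t$ somewhat larger than $\kappa(\Phi)$, and let $\Pi$ nearly minimize $I_t$, with infimum $I$. From a Poisson sample $z_1,\dots,z_N$ of mean size $6t$, compute
$$S=E_{\varphi_1,\varphi_2\sim\Pi}\Big[e^{\frac56t\langle\varphi_1,\varphi_2\rangle}\prod_{i\le N}\Big(1+\frac{\varphi_1(z_i)}6\Big)\Big(1+\frac{\varphi_2(z_i)}6\Big)\Big].\tag{2}$$
Under $Q$, the mean of $S$ is about $I$. Minimality of $\Pi$ forces $E_\Pi e^{t\langle\varphi,\varphi_1\rangle}\ge I/2$ for every alternative $\varphi$. An observer who knew $\varphi$ could therefore compute a quantity of size about $I^2$.

We gradually replace this knowledge by data, while increasing the coupling between $\varphi_1$ and $\varphi_2$. The coupling compensates for the sampling noise, and the inverse square root of the interpolating quantity decreases in expectation. Hence $S$ is much larger than $I$ with high probability.

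The converse is the classical second-moment bound [20], which we state for labels.

**Lemma 3.3.** *Let $p_0(1-p_0)\ge v>0$. Let $\Pi$ be a prior on functions $f$ such that $p_0+f$ is a population, with $I_t(\Pi)\le2$. If $n\le vt$, the laws of $n$ labels under $p_0$ and under $p_0+f$, $f\sim\Pi$, have total variation distance at most $1/2$.*

*Proof.* Put $K(f,f')=E[ff'/(p_0(1-p_0))]$. Under $p_0$, the product of the two one-label likelihood ratios has mean $1+K\ge0$. Hence
$$1+\chi^2=E(1+K)^n\le E\,e^{nK}\le I_{n/v}(\Pi)\le2.$$
The middle inequality follows from (K1), since $K$ and $v^{-1}\langle\cdot,\cdot\rangle-K$ are both PSD. The last is (K2). Total variation is at most $\sqrt{\chi^2}/2$. ∎

A *claim* is any set $\mathcal C\subseteq\mathcal P$ of populations. An example is "no rule in $\mathcal H$ matches the utility of the deployed rule while improving its fairness score by $\varepsilon$". Accepting the claim is incorrect when $p\notin\mathcal C$.

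**Theorem 3.4.** *Let $p_0\in\mathcal C$ satisfy $p_0(1-p_0)\ge v>0$, and put $\kappa=\kappa(\{p-p_0:p\in\mathcal P\setminus\mathcal C\})$. The least number $n$ of labels in a sound audit of $\mathcal C$ that is complete at $p_0$ satisfies*
$$v\kappa\le n\le C\kappa.$$

*Proof.* Suppose $n<v\kappa$. Choose $\Pi$ and $t\ge n/v$ with $I_t(\Pi)\le2$. Let the DM always behave as the honest DM would under $p_0$, simulating any data it needs. The verdict is then a fixed randomized function of the auditor's labels. Acceptance has probability at least $0.9$ under $p_0$ and at most $0.1$ under the mixture. This contradicts Lemma 3.3.

For the upper bound, assume $\mathcal C\ne\mathcal P$, since otherwise no labels are needed. The DM announces $p_0$. For each label, the auditor draws a sign $y$ with conditional mean $Y-p_0(x)$. Let $Q$ be the law of $x$ together with an independent fair sign. The pair $(x,y)$ has density $1+y\,(p-p_0)(x)$ with respect to $Q$. The map $f\mapsto yf(x)$ preserves inner products, so Theorem 3.2 applies. ∎

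This theorem lets the honest DM know its population exactly. The next one removes that assumption and covers the whole frontier. Define
$$\mathcal F(\varepsilon)=\{f\in\mathcal P-\mathcal P:\ \langle f,d\rangle\ge\varepsilon\text{ for some }d\in\mathcal H\},\qquad\kappa(\varepsilon)=\kappa(\mathcal F(\varepsilon)).$$
The set $\mathcal F(\varepsilon)$ contains the prediction errors that some admissible rule could exploit.

**Theorem 3.5.** *For every feature distribution, model $\mathcal P$, rule class $\mathcal H$ and $\varepsilon>0$, the following hold.*

*(a) If $\kappa(\varepsilon)<\infty$, there is a sound and complete audit that publishes an $\varepsilon$-faithful predictor using*
$$n\le C\,\kappa(\varepsilon)\log(2|A|)$$
*labels. The honest DM sends one message, computed from $12n^2$ labels of its own.*

*(b) Every sound and complete audit that publishes $U_p^*$ to within $\varepsilon$ needs $n\ge\kappa(3\varepsilon/b)$.*

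*(c) Every sound and complete audit that publishes a rule with utility at least $U^*_p-\varepsilon$ needs $n\ge\kappa(3\varepsilon/b)-\lceil5/\varepsilon^2\rceil$.*

*Parts (b) and (c) allow unlimited interaction and an honest DM who knows $p$.*

*Proof.* (a) If $\mathcal F(\varepsilon)$ is empty, every predictor in $\mathcal P$ is faithful. Otherwise apply Theorem 3.2 to $\Phi=\{yf(x)/2:f\in\mathcal F(\varepsilon)\}$ with $\delta=1/(100|A|)$. By (K3), the sample size is as stated.

Define a test $\psi$ on pairs $(x_i,y_i)$ as follows. For each group $a$ and each $\sigma\in\{\pm1\}$, multiply the signs in group $a$ by $\sigma$, replace all other signs by fair coins, and run the test of Theorem 3.2. Reject if any run rejects. On fair signs, $\psi$ rejects with probability at most $1/50$.

The DM sends $\hat p\in\mathcal P$. The auditor draws signs $y_i$ with conditional means
$$v_i=\tfrac12\big(Y_i-\hat p(x_i)\big)\tag{3}$$
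and runs $\psi$. If $\hat p$ violates (1), then $\sigma(p-\hat p)1_a\in\mathcal F(\varepsilon)$ for some $a$ and $\sigma$. The corresponding run rejects with probability at least $1-\delta$, which proves soundness. By Lemma 3.6 below, the honest DM is rejected with probability at most $1/50+1/24<1/10$.

(b) If $f=p'-p''$ with $p',p''\in\mathcal P$, then
$$\theta+bf=b\,p'+b\,(1-p'')+(1-2b)\,1\{\theta>1/2\}\in\mathcal P.$$
Under $p_0\equiv\theta$, every rule has utility zero. Under $\theta+bf$ with $f\in\mathcal F(3\varepsilon/b)$, we have $U^*\ge3\varepsilon$.

Suppose $n<\kappa(3\varepsilon/b)$. Since $\theta(1-\theta)\ge b^2$, Lemma 3.3 and (K3) give a mixture of the populations $\theta+bf$ whose $n$ labels are within total variation $1/2$ of those of $p_0$. Let the DM always imitate the honest DM under $p_0$. The event "accept and publish a value at most $\varepsilon$" has probability at least $0.8$ under $p_0$ and at most $0.1$ under the mixture. This is a contradiction.

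(c) Suppose $n+\lceil5/\varepsilon^2\rceil<\kappa(3\varepsilon/b)$, and repeat the argument for this larger sample. Use the extra labels to compute the empirical utility $\hat U$ of the published rule. By Chebyshev's inequality, its error is below $\varepsilon$ with probability at least $0.95$.

The event "accept and $\hat U<\varepsilon$" has probability at least $0.85$ under $p_0$. Under the mixture, a correct rule has utility at least $2\varepsilon$, so the event has probability at most $0.15$. This is again a contradiction. ∎

A faithful predictor solves the tasks in (b) and (c) to accuracy $3|A|\varepsilon$. For fixed $\theta$ and $|A|$, certifying the entire frontier therefore costs the same as certifying its top end, up to constant factors in $n$ and $\varepsilon$.

Task (c) is PAC verification, and its additive term is the cost of evaluating a single rule. The proof uses completeness only at $p\equiv\theta$, where every rule is optimal. So (c) also applies to certifying the optimality of any fixed deployed rule.

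### 3.4 Construction of the certificate

It is not enough for the honest DM to find a faithful predictor, because $\psi$ may react to errors that no rule in $\mathcal H$ can exploit. The DM therefore trains against the audit itself, by projected gradient steps [25].

Write $\psi(\mathbf x,\mathbf y)\in[0,1]$ for the rejection probability on $n$ feature vectors and $n$ signs. Extend it multilinearly to $\mathbf y\in[-1,1]^n$, and let $\partial_i$ be the derivative in $y_i$. Starting from $\hat p_1\equiv1/2$, the DM performs the following steps for $j=1,\dots,12n$.

1. Draw $n$ fresh labels and form $\mathbf v$ by (3), with $\hat p=\hat p_j$. Draw $s$ uniformly from $[0,1]$.
2. Define $G_j(\xi)=\sum_{i}\partial_i\psi(\mathbf x^{i\leftarrow\xi},s\mathbf v)$, where $\mathbf x^{i\leftarrow\xi}$ is $\mathbf x$ with $x_i$ replaced by $\xi\in X$.
3. Let $\hat p_{j+1}$ be the $L^2$ projection of $\hat p_j+G_j/(4n)$ onto $\mathcal P$.

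The certificate is $\hat p_J$, with $J$ uniform on $\{1,\dots,12n\}$.

**Lemma 3.6.** *Let $\psi$ be any test, and let $\rho_0$ be its rejection probability on fair signs. For every $p\in\mathcal P$, the certificate is rejected with probability at most $\rho_0+1/24$. This remains true if $\psi$ also reads unlabeled feature vectors, drawn afresh in each round.*

The proof is in Appendix B. The lemma also lets us replace knowledge of the feature distribution by unlabeled data. We take $X$ countable here to avoid questions of measurability.

**Corollary 3.7.** *Let $\mathcal P$ be unrestricted, let the feature distribution be unknown, and let $\kappa^*(\varepsilon)$ be the supremum of $\kappa(\varepsilon)$ over all feature distributions. Then Theorem 3.5 holds with $\kappa^*$ in place of $\kappa$, and with a $2\varepsilon$-faithful predictor in (a). The auditor needs $u=100(n^2+\lceil\varepsilon^{-2}\rceil)$ feature vectors, of which $n$ are labeled. The DM needs $12n$ such samples.*

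*Proof.* The lower bounds hold for each feature distribution even when it is known.

For (a), the auditor builds $\psi$ for the empirical distribution of its $u$ feature vectors. Given that distribution, the labeled vectors are a sample without replacement. This differs from sampling with replacement by at most $n^2/(2u)\le1/200$ in total variation. Hence $\rho_0\le1/40$.

If $\hat p$ is not $2\varepsilon$-faithful, fix a pair $(d,a)$ that shows this. By Chebyshev's inequality, the same pair violates (1) under the empirical distribution with probability at least $0.99$. This gives soundness. Completeness follows from Lemma 3.6. The projection in step 3 is pointwise clipping to $[0,1]$, so the DM does not need to know the feature distribution. ∎

## 4 Illustrative examples

The characterization turns the cost of an audit into a question about inner products. We give two examples with unrestricted $\mathcal P$, leaving out the group attribute. The proofs are in Appendix C.

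**Segmented scorecards.** There are $B$ equally large customer segments. Each customer has $L$ attributes with $M$ levels, uniform and independent of each other and of the segment. In each segment, a rule chooses one attribute and accepts an arbitrary set of its levels.

**Proposition 4.1.** *Let $M$ be even, $B\le L$, $\ell=\lceil\log(2L/B)\rceil\le M$ and $\varepsilon\le1/2$. Then*
$$\frac{B\sqrt{M\ell}}{8\varepsilon^2}\le\kappa(\varepsilon)\le\frac{9B\sqrt{M\ell}}{\varepsilon^2}.$$

The case $B=L=1$ is the frontier over *all* rules on $M$ equally likely cells, and gives the rate of uniformity testing [26]. The general rate resembles those for sparse additive signals [28]. Here the upper bound requires no test to be designed.

**Linear rules.** Let $x$ be standard Gaussian in $\mathbb R^k$, and let $\mathcal H$ be the class of halfspaces.

**Proposition 4.2.** *For $\varepsilon\le1/4$, $\kappa(\varepsilon)\ge k/(43\varepsilon^2)$.*

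The proof uses a hidden-direction prior, as in [27]. By the VC bound, $O(k/\varepsilon^2)$ labels let the auditor evaluate every linear rule unaided. For this class, nothing the DM says saves more than a constant factor.

## 5 Comparative study: certifying, locating and learning

An estimator of the frontier is an audit that ignores the DM and always accepts. Theorem 3.5 therefore limits how much easier locating the frontier can be than learning it.

**Corollary 5.1.** *Suppose $n$ labels suffice to estimate $U^*_p$ to within $\varepsilon$ with probability $9/10$, for all $p\in\mathcal P$. Then $Cn^2\log^2(2|A|)$ labels suffice to learn a $(3\varepsilon/b)$-faithful predictor with probability $4/5$. If $\mathcal H$ contains all rules, this predictor satisfies $E|p-\hat p|\le6|A|\varepsilon/b$.*

*Proof.* Part (b) gives $\kappa(3\varepsilon/b)\le n$. Run the honest DM of part (a) at accuracy $3\varepsilon/b$. Its certificate is accepted with probability at least $0.9$, and is both accepted and unfaithful with probability at most $0.1$. For the last statement, apply (1) to $d=1\{p>\hat p\}$ and $d=1\{p<\hat p\}$. ∎

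Over all rules, $U_p^*=E(p-\theta)_+$. So the corollary applies to any estimator of the distributions $g(p|a)$ whose Wasserstein-1 error, averaged over the population, is at most $\varepsilon$. The saving suggested in [1] is therefore at most a square root, in every model of Section 3.1. Jia and Polyanskiy [29] prove a related square-root bound between testing and estimation for orthosymmetric Gaussian sequence models.

Table 1 compares the examples with the standard costs of learning.

| Rule class | Certifying | Learning a near-optimal rule |
|---|---|---|
| All rules on $M$ cells | $\sqrt M/\varepsilon^2$ | $M/\varepsilon^2$ |
| Scorecards with $L=B$ and $\log B\le M$ | $B\sqrt M/\varepsilon^2$ | $BM/\varepsilon^2$ |
| Linear rules, large $k$ | $k/\varepsilon^2$ | $k/\varepsilon^2$ |

*Table 1. Orders of the number of labels, for fixed $\theta$ and small $\varepsilon$.*

At fixed accuracy, every exponent between $1/2$ and $1$ occurs. The first row also shows that the DM's quadratic sample size cannot be improved in general, since the two parties together learn a near-optimal rule.

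## 6 Discussion and conclusions

We have characterized the evidence needed to certify a Pareto frontier. The optimal procedure is for the DM to disclose one predictor and for the auditor to test its residuals. In the worst case, questioning the DM or inspecting its unverified training data gains no more than constant factors.

This bears on the search for less discriminatory alternatives. Placing the burden of proof on the DM can reduce the auditor's need for data to a square root, or not at all. Which case applies depends on the class of alternatives and is decided by its overlap dimension. The cost of learning the class does not decide it, as the first and last rows of Table 1 show.

The results have several limitations. They concern data only, and computing the prior in (2) may be intractable. They require a known feature distribution or plentiful unlabeled data, so they do not settle PAC verification when feature vectors are as scarce as outcomes. They also assume that outcomes are observed on a random sample, which excludes selective labels. Finally, we have not determined the auditor's cost when the DM holds far fewer than $n^2$ labels.

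## Appendix A Proof of Theorem 3.2

Fix $t>0$ and put $I=\inf_\Pi I_t(\Pi)$, so that $1\le I\le e^t$. Inner products and norms are those of $L^2(Q)$.

**Step 1: choice of the prior.** Let $\eta=e^{-t}/3$, and choose $\Pi$ with $I_t(\Pi)\le(1+\eta^2)I$. For $\varphi\in\Phi$, put $W(\varphi)=E_{\varphi_1\sim\Pi}\,e^{t\langle\varphi,\varphi_1\rangle}$. The prior $(1-\eta)\Pi+\eta\delta_\varphi$ has energy at least $I$, so
$$I\le(1-\eta)^2(1+\eta^2)I+2\eta W(\varphi)+\eta^2e^t\le(1-2\eta+2\eta^2+\eta^2e^t)I+2\eta W(\varphi).$$
Therefore
$$W(\varphi)\ge(1-\eta-\eta e^t/2)\,I\ge I/2\qquad\text{for all }\varphi\in\Phi.\tag{4}$$

**Step 2: the null.** Define $S$ by (2), where $N$ is Poisson with mean $6t$. Under $Q$, each factor of the product has mean $1+\langle\varphi_1,\varphi_2\rangle/36$. Averaging over $N$, the product has mean $e^{t\langle\varphi_1,\varphi_2\rangle/6}$. Hence
$$E_QS=I_t(\Pi)\le2I.\tag{5}$$

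**Step 3: an interpolation.** Fix $\varphi\in\Phi$, and let $z_1,z_2,\dots$ be independent with law $(1+\varphi)Q$. For $s\in[0,6t]$ and $j\ge0$, define
$$w(\varphi_1)=e^{(t-s/6)\langle\varphi,\varphi_1\rangle}\prod_{i\le j}\Big(1+\frac{\varphi_1(z_i)}6\Big),\qquad Z_j(s)=E_{\Pi\otimes\Pi}\Big[w(\varphi_1)w(\varphi_2)\,e^{\frac{5s}{36}\langle\varphi_1,\varphi_2\rangle}\Big].$$
Then $Z_0(0)=W(\varphi)^2$ and $Z_N(6t)=S$.

Fix $s$, $j$ and $z_1,\dots,z_j$. Let $E^*$ denote expectation over the pair $(\varphi_1,\varphi_2)$ under $\Pi\otimes\Pi$, reweighted by the positive integrand of $Z_j(s)$. By (K1), this integrand is a symmetric PSD kernel. Hence $E^*[h(\varphi_1)h(\varphi_2)]\ge0$ for every real function $h$. Applying this to $h-E^*h(\varphi_1)$ gives
$$E^*[h(\varphi_1)h(\varphi_2)]\ge\big(E^*h(\varphi_1)\big)^2.\tag{6}$$

Put $\mu(z)=E^*\varphi_1(z)$. Then $|\mu|\le1$ and $\int\mu\,dQ=0$. Taking $h(\varphi_1)=\varphi_1(z)$ in (6) and integrating over $z$ gives $E^*\langle\varphi_1,\varphi_2\rangle\ge\|\mu\|^2$.

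*Increasing $s$.* We have
$$\partial_s\log Z_j=-\tfrac13\langle\varphi,\mu\rangle+\tfrac5{36}E^*\langle\varphi_1,\varphi_2\rangle,$$
and hence
$$\partial_sZ_j^{-1/2}\le Z_j^{-1/2}\Big(\tfrac16\langle\varphi,\mu\rangle-\tfrac5{72}\|\mu\|^2\Big).\tag{7}$$

*Adding a sample.* Apply (6) with $h(\varphi_1)=1+\varphi_1(z_{j+1})/6$. It gives $Z_{j+1}/Z_j\ge(1+\mu(z_{j+1})/6)^2$. Since $\mu\ge-1$,
$$\frac1{1+\mu/6}=1-\frac\mu6+\frac{\mu^2/36}{1+\mu/6}\le1-\frac\mu6+\frac{\mu^2}{30}.$$
Integrate against $(1+\varphi)Q$, using $\int\mu\,dQ=0$ and $1+\varphi\le2$. This gives
$$E_{z_{j+1}}Z_{j+1}^{-1/2}-Z_j^{-1/2}\le Z_j^{-1/2}\Big(-\tfrac16\langle\varphi,\mu\rangle+\tfrac1{15}\|\mu\|^2\Big).\tag{8}$$

Because $1/15<5/72$, the right-hand sides of (7) and (8) sum to at most zero.

**Step 4: the alternative.** Let $m_j(s)=E\,Z_j(s)^{-1/2}$. Step 3 shows that $m_j'+m_{j+1}-m_j\le0$. Put
$$m(s)=\sum_{j\ge0}e^{-s}\frac{s^j}{j!}\,m_j(s).$$
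On $[0,6t]$, both $m_j$ and $|m_j'|$ are at most $e^{2t}(6/5)^j$. We may therefore differentiate term by term:
$$m'(s)=\sum_{j\ge0}e^{-s}\frac{s^j}{j!}\big(m_j'+m_{j+1}-m_j\big)(s)\le0.$$
Together with (4), this yields
$$E_\varphi S^{-1/2}=m(6t)\le m(0)=1/W(\varphi)\le2/I.\tag{9}$$

**Step 5: the test.** Reject when $S\ge I^{4/3}$. By Markov's inequality, (5) and (9) bound both error probabilities by $2I^{-1/3}$.

Let $r=\lceil3\log_2(3/\delta)\rceil$ and $t=2r\kappa(\Phi)$. Every prior has energy above 2 at $2\kappa(\Phi)$, so (K2) gives $I\ge2^r$.

To use a fixed sample size, take $\lceil12t\rceil$ samples, draw $N$ independently, and accept if $N$ exceeds the sample size. By the Poisson tail bound and (K3), this happens with probability at most $(e/4)^{6t}\le2^{-r}$. Both errors are therefore at most $3\cdot2^{-r/3}\le\delta$. ∎

## Appendix B Proof of Lemma 3.6

**A gradient bound.** Fix $\mathbf x$ and $\mathbf w\in[-\frac12,\frac12]^n$, and let $y_i$ be independent signs with means $w_i$. The variables $(y_i-w_i)/\sqrt{1-w_i^2}$ are centered and orthonormal. Their inner products with $\psi(\mathbf x,\mathbf y)$ are $\sqrt{1-w_i^2}\,\partial_i\psi(\mathbf x,\mathbf w)$. Since $\operatorname{Var}\psi\le1/4$, Bessel's inequality gives
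$$\sum_i\big(\partial_i\psi(\mathbf x,\mathbf w)\big)^2\le1/3.\tag{10}$$

**One round.** Condition on $\hat p_j$. By multilinearity, the auditor rejects it with probability $\rho(\hat p_j)=E\,\psi(\mathbf x,\mathbf v)$. Likewise $\rho_0=E\,\psi(\mathbf x,\mathbf 0)$.

The derivative $\partial_i\psi$ does not depend on the $i$-th sign. So if $\xi$ is an independent feature vector, the pair $(\xi,\partial_i\psi(\mathbf x^{i\leftarrow\xi},s\mathbf v))$ has the same law as $(x_i,\partial_i\psi(\mathbf x,s\mathbf v))$. Cauchy–Schwarz and (10) then give $E\|G_j\|^2\le n/3$.

The conditional mean of $2v_i$, given everything except $Y_i$, is $(p-\hat p_j)(x_i)$. Hence
$$E\langle G_j,p-\hat p_j\rangle=2E\int_0^1\sum_iv_i\,\partial_i\psi(\mathbf x,s\mathbf v)\,ds=2\big(\rho(\hat p_j)-\rho_0\big).$$

**Summing over rounds.** Projection onto $\mathcal P$ does not increase the distance to $p$. Therefore
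$$E\|\hat p_{j+1}-p\|^2\le E\|\hat p_j-p\|^2-\frac{E\rho(\hat p_j)-\rho_0}{n}+\frac1{48n}.$$
Sum over the $12n$ rounds and use $\|\hat p_1-p\|^2\le1/4$. This gives $\sum_j(E\rho(\hat p_j)-\rho_0)\le n/2$, so $E\rho(\hat p_J)\le\rho_0+1/24$. Unlabeled feature vectors can be included in $\mathbf x$ without changing any step. ∎

## Appendix C Proofs for Section 4

### Proof of Proposition 4.1

*Lower bound.* Group the $M$ levels into pairs. Independently in each segment, choose an attribute uniformly. Let $f$ take the values $2\varepsilon$ and $-2\varepsilon$ on the two levels of each pair, in independent random order. The rule $d=1\{f>0\}$ belongs to $\mathcal H$, and $\langle f,d\rangle=\varepsilon$.

A segment contributes zero to $\langle f,f'\rangle$ unless $f$ and $f'$ use the same attribute there. In that case it contributes $8\varepsilon^2/(BM)$ times a sum of $M/2$ independent signs. Put $R=L/B$ and $t=B\sqrt{M\ell}/(8\varepsilon^2)$. Using $\cosh z\le e^{z^2/2}$,
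$$I_t\le\Big(1+\frac{e^{\ell/4}-1}{L}\Big)^B\le\exp\Big(\frac{(2eR)^{1/4}-1}{R}\Big)\le e^{0.53}<2.$$
The third inequality uses $R^{1/4}\le1+(R-1)/4$ and $R\ge1$.

*Upper bound.* In each segment, consider the space of constants and, for each attribute, the space of mean-zero functions of that attribute. These are at most $2BL$ mutually orthogonal spaces, each of dimension at most $M$. Write $f_c$ for the projections of $f$ onto them.

Every rule lies in the sum of $2B$ of these spaces and has norm at most 1. So for $f\in\mathcal F(\varepsilon)$, some $2B$ projections have total squared norm at least $\varepsilon^2$. By convexity,
$$\sum_c\|f_c\|^{2\ell}\ge2B\Big(\frac{\varepsilon^2}{2B}\Big)^\ell.\tag{11}$$

Let $V,V'$ be independent copies of a bounded random vector in $\mathbb R^M$, and let $\gamma,\gamma'$ be independent standard Gaussian vectors. Cauchy–Schwarz for the tensors $EV^{\otimes2\ell}$ and $E\gamma^{\otimes2\ell}$ gives
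$$\big((2\ell-1)!!\,E\|V\|^{2\ell}\big)^2\le E\langle V,V'\rangle^{2\ell}\;E\langle\gamma,\gamma'\rangle^{2\ell}\le E\langle V,V'\rangle^{2\ell}\,(2\ell-1)!!\,(3M)^\ell.$$
Apply this to each $f_c$. For any prior on $\mathcal F(\varepsilon)$, (K1), Cauchy–Schwarz over $c$, and (11) yield
$$E\langle f,f'\rangle^{2\ell}\ge\sum_cE\langle f_c,f_c'\rangle^{2\ell}\ge\frac{(2\ell-1)!!}{(3M)^\ell}\cdot\frac{2B}L\Big(\frac{\varepsilon^2}{2B}\Big)^{2\ell}.$$
All terms in the power series of $I_t$ are nonnegative, and $(2\ell-1)!!/(2\ell)!\ge(2\ell)^{-\ell}$. Hence
$$I_t\ge1+\frac{2B}L\Big(\frac{t^2\varepsilon^4}{24B^2M\ell}\Big)^\ell.$$
For $t\ge9B\sqrt{M\ell}/\varepsilon^2$, the bracket exceeds $e$, so $I_t\ge5$. ∎

### Proof of Proposition 4.2

Let $h(s)=\operatorname{sign}(s)$ for $|s|\le\sqrt{2\log2}$, and $h(s)=-\operatorname{sign}(s)$ otherwise. For a standard Gaussian $\gamma$, direct integration gives
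$$Eh(\gamma)=0,\qquad E[\gamma h(\gamma)]=0,\qquad E[h(\gamma)1\{\gamma>0\}]=0.26\ldots>\tfrac14.$$
Draw $w$ uniformly from $\{\pm k^{-1/2}\}^k$, and put $f_w(x)=4\varepsilon h(w\cdot x)$. The rule $1\{w\cdot x>0\}$ shows that $f_w\in\mathcal F(\varepsilon)$.

The Hermite expansion of $h$ has no terms of degree 0 or 1, and $Eh(\gamma)^2=1$. Hence $\langle f_w,f_{w'}\rangle\le16\varepsilon^2(w\cdot w')^2$. For $0\le\lambda\le3k/8$,
$$Ee^{\lambda(w\cdot w')^2}=Ee^{\sqrt{2\lambda}\,\gamma\,(w\cdot w')}\le Ee^{\lambda\gamma^2/k}=(1-2\lambda/k)^{-1/2}\le2.$$
Taking $\lambda=16\varepsilon^2t$ with $t=k/(43\varepsilon^2)$ gives $I_t\le2$. ∎
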